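# Anytime Stochastic Gradient Descent at High Confidence: Stragglers as Auditors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In anytime stochastic gradient descent every worker computes for a fixed time per epoch, so different workers complete different numbers of steps. Ferdinand and Draper bounded the error after one epoch and proposed weighting each worker by its number of steps. We determine, up to absolute constants, the smallest error that any method can guarantee with probability $1-\delta$ after $R$ epochs, for arbitrary worker speeds and finite-variance noise. The characterization holds once the fastest worker takes $(G/\sigma)^2\log(1/\delta)$ steps in total, where $G$ bounds the gradient and $\sigma^2$ its variance. For one epoch, proportional weights restricted to a set of fastest workers are optimal. For several epochs, a new method is needed, in which the stragglers re-evaluate gradients along the trajectories of the fast workers. Its error can be smaller by a factor of order $\sqrt{\log(1/\delta)}$, as large as $\sqrt R$, than that of every minibatch, single-worker or one-shot method.

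## I. Introduction

When stochastic gradient descent (SGD) is run synchronously on a cluster, a few slow machines, the *stragglers*, can set the pace for all. The Anytime-Gradients scheme of Ferdinand and Draper [1] avoids this by fixing the length of an epoch. Worker $v$ completes $q_v$ steps, and a master averages the results with weights $\lambda_v$. The analysis in [1] covers one epoch. It bounds the expected error, obtains $\lambda_v\propto q_v$ from a variance calculation, and ends with a high-probability bound. The bound on the expectation is smallest when only the fastest worker is used. The case for listening to the other workers therefore rests on the confidence they add.

Later work has followed two lines. The first concerns the expected error. Anytime Minibatch [2] pools the gradients of each epoch into one update. For equal speeds, Woodworth et al. [3] proved that the better of accelerated minibatch SGD and accelerated SGD on one worker is optimal up to a logarithmic factor. Tyurin and Richtárik [4] treated unequal speeds with unrestricted communication. Recent papers exploit interpolation [5] or smooth sample losses [6].

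The second line obtains high-probability bounds from finite variance by clipping. There are upper bounds [7]–[9] and lower bounds [10] for one worker, and upper bounds for distributed minibatch methods [11]. To our knowledge, neither line determines how much confidence slow workers can add when communication is limited.

We answer this question. Order the $N$ workers so that $q_1\ge\dots\ge q_N\ge1$. Put $Q_k=q_1+\dots+q_k$, $Q=Q_N$ and $\ell=\log(1/\delta)$. For smoothness $L$, gradient bound $G$, variance $\sigma^2$ and diameter $D$, define

$$\omega(t)=\min\Big\{\frac{LD^2}{t^2},\frac{GD}{\sqrt t}\Big\},\qquad E_0=\omega(R),$$

$$E_k=\omega(Rq_k)+\frac{\sigma D}{\sqrt{Rq_k}}+\frac{\sigma D}{R}\sqrt{\frac{\ell}{Q_k}}\qquad(1\le k\le N).$$

Our main result, Theorem 5, is that the minimax error at confidence $1-\delta$ has order

$$\mathcal E=\min\Big\{GD,\ \ \sigma D\sqrt{\frac{\ell}{RQ}}+\min_{0\le k\le N}E_k\Big\}\tag{1}$$

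whenever $G\le\sigma(1+\sqrt{Rq_1/\ell})$. The lower bound needs no such condition.

For constant $\delta$ and equal speeds, (1) has the form found in [3]. The new feature is the last term of $E_k$. On their own, the $k$ fastest workers must pay $\sigma D\sqrt{\ell/(RQ_k)}$ for confidence. With help from the stragglers this price is divided by $\sqrt R$, even if the stragglers are far too slow to solve the problem themselves.

## II. Audited Anytime-Gradients

### A. Problem formulation

Let $X$ be a compact convex subset of a Euclidean space, of diameter at most $D$. We minimize a convex differentiable function $F$ on $X$. Its gradient is $L$-Lipschitz and satisfies $\|\nabla F\|\le G$. Write $x^*$ for a minimizer and $F^*=F(x^*)$. A query at $x\in X$ draws a fresh sample $a$ and returns $g(x,a)$, where

$$\mathbb E\,g(x,a)=\nabla F(x),\qquad \mathbb E\|g(x,a)-\nabla F(x)\|^2\le\sigma^2 .$$

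The constants $L,G,\sigma,D$ are positive and $0<\delta\le1/8$. The setting analyzed in [1] is the special case in which $g(\cdot,a)$ is the gradient of a convex, $L$-smooth, $G$-Lipschitz loss.

In each of $R$ epochs, worker $v$ makes $q_v$ queries in sequence. A query may depend on shared randomness, on all answers from earlier epochs, and on that worker's own earlier answers. After the last epoch the master outputs a point of $X$. As in the analysis of [1], the $q_v$ are fixed numbers. If speeds fluctuate, our upper bounds apply with guaranteed minimum speeds in their place.

### B. Computation at the workers

Write $\Pi_U$ for the projection onto $U$. *Clipping at level $M$* means projecting onto the ball of radius $M$ about the origin. We use the clipping levels and deviation sizes

$$M(n)=\max\Big\{2G,\ \sigma\sqrt{\frac n\ell}\Big\},\qquad s(n)=\frac{\ell M(n)}{n}=\max\Big\{\frac{2G\ell}{n},\ \sigma\sqrt{\frac{\ell}{n}}\Big\}.$$

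Note that $\sigma^2/M(n)\le s(n)$.

Each worker runs a clipped version of Lan's accelerated method [12]. It receives a function $\phi$ that satisfies the assumptions on $F$, with smoothness $\Lambda$ in place of $L$. It also receives a closed convex set $U\subseteq X$ of diameter at most $d$, and a point $u_0\in U$. The batch size $B$ is $1$ unless stated otherwise.

**Algorithm 1:** $\mathrm{Worker}(\phi,\Lambda,U,d,u_0,M)$

Set $\bar u_0=u_0$, $\tau_t=2/(t+1)$ and $\rho_t=2\min\{\Lambda,Gt^{3/2}/d\}+\sigma t^{3/2}/(d\sqrt B)$. For $t=1,2,\dots$, until time runs out:

1. Set $p_t=(1-\tau_t)\bar u_{t-1}+\tau_tu_{t-1}$.
2. Let $\tilde g_t$ be the mean of $B$ stochastic gradients of $\phi$ at $p_t$, each clipped at level $M$.
3. Set $u_t=\Pi_U(u_{t-1}-t\tilde g_t/\rho_t)$ and $\bar u_t=(1-\tau_t)\bar u_{t-1}+\tau_tu_t$.

After $n$ steps, return $\bar u_n$, the points $p_t$, and the weights $w_t=2t/(n(n+1))$.

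### C. Combining operation at the master node

Fix $k\in\{1,\dots,N\}$ and use the combining factors

$$\lambda_v=q_v/Q_k\quad(v\le k),\qquad\lambda_v=0\quad(v>k).\tag{2}$$

If $R=1$, the master averages the workers' outputs with these factors.

If $R\ge2$, it runs $J$ rounds, each with two phases of $P$ epochs. In the first phase the $k$ fastest workers optimize inside a small ball. In the second phase all workers measure again the gradients that the fast workers saw. The second phase is not sequential, so every query of a straggler is as useful as a query of a fast worker. For a target accuracy $\epsilon$, set

$$J=\min\{\lfloor R/2\rfloor,\lfloor\ell\rfloor\},\quad P=\Big\lfloor\frac R{2J}\Big\rfloor,\quad R'=JP,\quad d=\frac{4D}{\sqrt J},\quad\beta=\frac{\epsilon J^2}{8D^2}.$$

**Algorithm 2:** $\mathrm{Master}(k,\epsilon)$

Choose $y_0=z_0\in X$ and set $A_0=0$. For $j=1,\dots,J$:

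1. Let $\alpha_j$ be one plus the number of earlier *full* rounds, as defined in step 4. Put $\theta_j=\alpha_j/(A_{j-1}+\alpha_j)$ and
$$\phi_j(u)=\theta_j^{-1}F\big((1-\theta_j)y_{j-1}+\theta_ju\big),\qquad U_j=\{u\in X:\|u-z_{j-1}\|\le d/2\}.$$
A query at $(1-\theta_j)y_{j-1}+\theta_ju$ gives a stochastic gradient of $\phi_j$ at $u$.
2. *Propose.* Each worker $v\le k$ runs $\mathrm{Worker}(\phi_j,\theta_jL,U_j,d,z_{j-1},M(R'Q_k))$ for $Pq_v$ steps. It returns $\bar u^v$, points $p_{vt}$ and weights $w_{vt}$. Put $x_j=\sum_v\lambda_v\bar u^v$.
3. *Audit.* The $N$ workers together draw $\lfloor Q/Q_k\rfloor$ fresh stochastic gradients of $\phi_j$ at each of the $PQ_k$ points $p_{vt}$, and clip them at level $M(R'Q)$. Let $\hat g_{vt}$ be their mean at $p_{vt}$. Put $\hat h_j=\sum_{v,t}\lambda_vw_{vt}\hat g_{vt}$.
4. Let $\zeta_j$ be the largest $\zeta\in[0,1]$ for which $\Pi_X(z_{j-1}-\zeta\alpha_j\hat h_j/\beta)\in U_j$, and let $z_j$ be that projection. The round is full if $\zeta_j=1$.
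5. Set $A_j=A_{j-1}+\zeta_j\alpha_j$ and $y_j=(A_{j-1}y_{j-1}+\zeta_j\alpha_jx_j)/A_j$.

Return $y_J$.

By continuity, $\zeta_j$ exists and is positive, and $\|z_j-z_{j-1}\|=d/2$ in every round that is not full.

### D. Comparison to existing methods

A minibatch method [2], [11] uses every worker but makes only $R$ updates, so it pays $\omega(R)$. A method that uses only the fast workers makes many updates, but draws all its confidence from their samples. In Algorithm 2 the noise of the fast workers acts only inside a ball of radius $2D/\sqrt J$. Movement across $X$ is governed by $\hat h_j$, whose accuracy depends on the total work $Q$. Corollary 6 turns this distinction into a strict separation.

Several ingredients come from earlier work. Averaged linearizations serve as accuracy certificates in [13]. Steps 1, 4 and 5 adapt ball-restricted acceleration with momentum damping [14], [15]. Checking proposed steps against a more reliable oracle appears, in a different model, in [16]. Our lower bound starts from a smoothed Nemirovski function, as in [17], and uses the rarely revealed coordinate of [18] and [3]. Our contribution is the audit, the resulting dependence on confidence and speeds, and the proof that this dependence is optimal.

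## III. Convergence Analysis

We first bound the error of one worker. We then treat one epoch and several epochs, and finish with the lower bound. The letters $c$ and $C$ denote positive absolute constants.

### A. Preliminaries

For a run of Algorithm 1 with $n$ steps, define

$$\underline\phi(x)=\sum_{t=1}^nw_t\big[\phi(p_t)+\langle\nabla\phi(p_t),x-p_t\rangle\big],\qquad\Gamma=\phi(\bar u_n)-\min_{x\in U}\underline\phi(x).$$

By convexity, $\underline\phi\le\phi$ on all of $X$. Hence $\Gamma\ge\phi(\bar u_n)-\min_U\phi\ge0$.

**Lemma 1.** If $M\ge2G$ and $0\le\kappa\le Bn/(12dM)$, then

$$\log\mathbb Ee^{\kappa\Gamma}\le\kappa\Big[4\min\Big\{\frac{\Lambda d^2}{n^2},\frac{Gd}{\sqrt n}\Big\}+\frac{4\sigma d}{\sqrt{Bn}}+\frac{3d\sigma^2}{M}\Big].$$

*Proof:* See Appendix A.

### B. High-probability bound for one epoch

**Theorem 2.** Let $\lambda_v\ge0$ sum to one, and put $\gamma=\max_v\lambda_v/q_v$. Let $\bar u^v$ be the output of $\mathrm{Worker}(F,L,X,D,x_0,M(1/\gamma))$ after $q_v$ steps, and let $x=\sum_v\lambda_v\bar u^v$. With probability at least $1-\delta$,

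$$F(x)-F^*\le4\sum_v\lambda_v\Big[\omega(q_v)+\frac{\sigma D}{\sqrt{q_v}}\Big]+15D\,s(1/\gamma).\tag{3}$$

For the factors (2), the right side is at most $4\omega(q_k)+4\sigma D/\sqrt{q_k}+15D\,s(Q_k)$.

*Proof:* Convexity gives $F(x)-F^*\le\sum_v\lambda_v\Gamma_v$, and the $\Gamma_v$ are independent. Take $M=M(1/\gamma)$ and $\kappa=1/(12\gamma DM)$. Lemma 1 applies to worker $v$ with parameter $\kappa\lambda_v$. Markov's inequality for $\exp(\kappa\sum_v\lambda_v\Gamma_v)$ then gives (3), because $3D\sigma^2/M+\ell/\kappa\le15D\,s(1/\gamma)$. ∎

For comparison, the argument of [1] with $\lambda_v=q_v/Q$ gives a bound of order

$$\sum_v\lambda_v\Big[\frac{F(x_0)-F^*+LD^2}{q_v}+\frac{\sigma D}{\sqrt{q_v}}\Big]+GD\sqrt{\frac\ell Q}+\frac{G^2D\ell}{\sigma Q}.$$

(In [1, Theorem 5] as printed, the variance under the square root is not divided by the squared increment bound. We have restored this normalization, which Bernstein's inequality requires.)

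Already for $k=N$, Theorem 2 removes the initial gap, replaces $LD^2/q_v$ by $LD^2/q_v^2$, and divides both deviation terms by $G/\sigma$. Choosing $k$ can gain much more. Take $G=\sigma$, one worker with $q$ steps, and $q$ workers with one step each. The bound of [1] is then at least of order $\sigma D$, while $k=1$ gives $O(\sigma D\sqrt{\ell/q})$ for $\ell\le q$.

The whole cluster can also act as one worker, with $B=Q$, $n=R$ and $M=M(RQ)$. This is clipped accelerated minibatch SGD. The same proof bounds its error, with probability at least $1-\delta$, by

$$4\omega(R)+19D\,s(RQ).\tag{4}$$

### C. High-probability bound for several epochs

**Theorem 3.** Let $R\ge2$ and $1\le k\le N$. If

$$\epsilon\ge C\Big[\omega(Rq_k)+\frac{\sigma D}{\sqrt{Rq_k}}+\frac{D\,s(RQ_k)}{\sqrt{\min\{R,\ell\}}}+D\,s(RQ)\Big],$$

then Algorithm 2 uses at most $R$ epochs and satisfies $F(y_J)-F^*\le\epsilon$ with probability at least $1-\delta$.

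*Proof:* See Appendix B.

### D. Lower bound and minimax rate

Let $\mathcal E^*$ be the infimum of the numbers $\epsilon$ with the following property. For every admissible $X$, in every dimension, some algorithm has error at most $\epsilon$ with probability at least $1-\delta$ on every instance of Section II-A. Arbitrary randomized algorithms are allowed.

**Theorem 4.** For all values of the parameters, $\mathcal E^*\ge c\,\mathcal E$.

*Proof:* See Appendix C.

**Theorem 5.** If $G\le\sigma(1+\sqrt{Rq_1/\ell})$, then $c\,\mathcal E\le\mathcal E^*\le C\mathcal E$.

The hypothesis holds when $Rq_1\ge(G/\sigma)^2\ell$. It holds for every $\delta$ when $G\le\sigma$.

*Proof:* Only the upper bound remains. For $n\ge Rq_1$, the hypothesis gives

$$s(n)\le4\sigma\sqrt{\ell/n}\ \text{ if }\ell\le n,\qquad G\le2\sigma\sqrt{\ell/n}\ \text{ if }\ell>n.$$

Every point of $X$ has error at most $GD$. This accounts for the outer minimum in (1), and it settles the case $\ell>RQ$. So assume $\ell\le RQ$, which gives $s(RQ)\le4\sigma\sqrt{\ell/(RQ)}$. Let $k$ minimize $E_k$.

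If $k=0$, use (4). If $k\ge1$ and $\ell>RQ_k$, then $E_0\le GD/\sqrt R\le2E_k$, so (4) again suffices. Otherwise,

$$\frac{D\,s(RQ_k)}{\sqrt{\min\{R,\ell\}}}\le4\max\Big\{\frac{\sigma D}R\sqrt{\frac\ell{Q_k}},\ \frac{\sigma D}{\sqrt{RQ_k}}\Big\}\le4E_k.$$

Apply Theorem 3 if $R\ge2$, and Theorem 2 if $R=1$. ∎

**Corollary 6.** Let $G=\sigma$, $L\ge\sigma R^{3/2}/D$ and $\ell\le\min\{q,R\}$. Suppose that one worker has speed $q$ and that all the others, at least $q\ell$ of them, have speed $1$. With probability at least $1-\delta$, Algorithm 2 with $k=1$ attains error $C\sigma D/\sqrt{Rq}$. In contrast, an algorithm cannot guarantee error below $c\,\sigma D\sqrt{\ell/(Rq)}$ at this confidence if it

1. uses only the fast worker, or
2. communicates only after the last epoch, or
3. fixes the query points of each epoch at the start of that epoch, as minibatch methods do.

*Proof:* Each term in the bracket of Theorem 3 is $O(\sigma D/\sqrt{Rq})$. For the lower bounds, apply Theorem 4 to three other systems.

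Case 1 is the system with $N=1$. Case 2 is a single epoch with speeds $Rq_v$. There $E_0=\sigma D$, $E_1\ge\sigma D\sqrt{\ell/(Rq)}$, and $E_k\ge\sigma D/\sqrt R$ for $k\ge2$. Case 3 can be run by $Q$ workers of speed $1$, for which every $E_k$ is at least $\omega(R)=\sigma D/\sqrt R$. Finally, $1/\sqrt R\ge\sqrt{\ell/(Rq)}$. ∎

With $q\ge R$ and enough stragglers, the accuracy that the fast worker can guarantee alone only with constant probability is thus reached with probability $1-e^{-R}$.

## IV. Conclusion

We have determined the high-confidence error of anytime SGD for arbitrary speeds and any number of epochs. In one epoch, the slowest workers can be dropped without losing more than a constant factor. Over several epochs they become useful as auditors. The audit requires sending trajectories between epochs, and our model does not charge for message length.

Two questions remain. When $G$ exceeds the threshold of Theorem 5, our upper bounds contain terms proportional to $G\ell$ that the lower bound need not match. Also, the oracle in Appendix C is not the gradient of a convex sample loss. The upper bounds hold in the setting of [1], but optimality is proved only for the larger class of Section II-A.

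## References

[1] N. Ferdinand and S. C. Draper, "Anytime stochastic gradient descent: A time to hear from all the workers," arXiv:1810.02976, 2018.

[2] N. Ferdinand, H. Al-Lawati, S. C. Draper, and M. Nokleby, "Anytime MiniBatch: Exploiting stragglers in online distributed optimization," ICLR, 2019.

[3] B. Woodworth, B. Bullins, O. Shamir, and N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," COLT, 2021.

[4] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," NeurIPS, 2023.

[5] K. Novoselov, Y. Dorn, D. Dvinskikh, and A. Gasnikov, "The minimax complexity of federated optimization under interpolation: The role of oracle models," arXiv:2610.38354, 2026.

[6] T. Dahan, B. Hamoud, R. Reshef, M. Jaggi, and K. Y. Levy, "Local MixVR: Breaking the communication-sample dependence in distributed learning," arXiv:2606.01128, 2026.

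[7] A. Nazin, A. Nemirovsky, A. Tsybakov, and A. Juditsky, "Algorithms of robust stochastic optimization based on mirror descent method," *Autom. Remote Control*, 2019.

[8] E. Gorbunov, M. Danilova, and A. Gasnikov, "Stochastic optimization with heavy-tailed noise via accelerated gradient clipping," arXiv:2005.10785, 2020.

[9] T. D. Nguyen, A. Ene, and H. L. Nguyen, "Improved convergence in high probability of clipped gradient methods with heavy tails," arXiv:2304.01119, 2023.

[10] Z. Liu, "Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis," arXiv:2512.23178, 2025.

[11] E. Gorbunov et al., "High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise," ICML, 2024.

[12] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

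[13] G. Lan, A. Nemirovski, and A. Shapiro, "Validation analysis of mirror descent stochastic approximation method," *Math. Program.*, 2012.

[14] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford, "Optimal and adaptive Monteiro-Svaiter acceleration," arXiv:2205.15371, 2022.

[15] Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford, "A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions," arXiv:2311.10886, 2023.

[16] S. Gupta and T. Li, "When is a better LLM worth paying for? Stochastic optimization with switching mixed-fidelity oracles," arXiv:2610.21139, 2026.

[17] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," NeurIPS, 2018.

[18] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

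## Appendix A: Proof of Lemma 1

We use the projection inequality. If $u^+=\Pi_U(u-h/\rho)$ and $x\in U$, then

$$\langle h,u^+-x\rangle\le\frac\rho2\big(\|u-x\|^2-\|u^+-x\|^2-\|u^+-u\|^2\big).\tag{5}$$

We also need a bound for smooth functions of the clipped noise.

**Lemma 7.** Let $\xi$ be the mean of $B$ independent stochastic gradients at a fixed point, each clipped at level $M\ge2G$, minus the true gradient. Let $f$ satisfy $f(0)=0$ and $\|\nabla f\|\le b$, with $\nabla f$ being $b'$-Lipschitz. For $0\le\kappa\le B/(2bM)$,

$$\log\mathbb Ee^{\kappa f(\xi)}\le\kappa\Big[\frac{b'\sigma^2}{2B}+\frac{b\sigma^2}M\Big].$$

*Proof:* Let $\xi^i$ be the error of the $i$-th clipped gradient, and $\xi^i_0$ its error before clipping. The true gradient lies in the clipping ball, so $\|\xi^i\|\le\|\xi_0^i\|$. Also $\|\xi^i\|\le M+G\le3M/2$. Clipping moves the gradient by at most $(\|\xi_0^i\|-M/2)_+\le\|\xi_0^i\|^2/(2M)$. Therefore $\|\mathbb E\xi^i\|\le\sigma^2/(2M)$.

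Write $f(\xi)=\sum_iY_i$, where $Y_i$ is the change in $f$ when $\xi^i/B$ is added to $(\xi^1+\dots+\xi^{i-1})/B$. Then $|Y_i|\le b\|\xi^i\|/B$, so $|\kappa Y_i|\le3/4$. Conditionally on the earlier terms,

$$\mathbb EY_i\le\frac{b\sigma^2}{2MB}+\frac{b'\sigma^2}{2B^2},\qquad\kappa\,\mathbb EY_i^2\le\frac{b\sigma^2}{2MB}.$$

Apply $e^y\le1+y+y^2$ for $y\le1$, and multiply the resulting conditional bounds. ∎

We now prove Lemma 1. Put

$$S_t=\frac{t(t+1)}2,\quad e_t=\|u_t-u_{t-1}\|,\quad\xi_t=\tilde g_t-\nabla\phi(p_t),\quad\bar\sigma=\frac\sigma{\sqrt B}.$$

Let $\mathrm{lin}_t$ be the linearization of $\phi$ at $p_t$. Since $\|\bar u_t-p_t\|=\tau_te_t$,

$$\phi(\bar u_t)\le\mathrm{lin}_t(\bar u_t)+\min\{\Lambda\tau_t^2e_t^2/2,\ 2G\tau_te_t\}.$$

Multiply by $S_t$, and use $S_t\tau_t=t$, $S_t\tau_t^2\le2$ and $\mathrm{lin}_t\le\phi$. This gives

$$S_t\phi(\bar u_t)\le S_{t-1}\phi(\bar u_{t-1})+t\,\mathrm{lin}_t(u_t)+\min\{\Lambda e_t^2,2Gte_t\}.\tag{6}$$

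For $x\in U$, inequality (5) gives

$$t\,\mathrm{lin}_t(u_t)\le t\,\mathrm{lin}_t(x)+\frac{\rho_t}2\big(\|u_{t-1}-x\|^2-\|u_t-x\|^2-e_t^2\big)+t\langle\xi_t,x-u_t\rangle.\tag{7}$$

Let $V=\min\{\Lambda d^2,Gdn^{3/2}\}$. Since $\rho_t$ is nondecreasing, the differences of squared distances to $x$ in (7) contribute at most $\rho_nd^2/2=V+\bar\sigma dn^{3/2}/2$ in total.

We split the term $-\rho_te_t^2/2$ according to the two summands of $\rho_t$. The first summand absorbs the last term of (6). Indeed,

$$\min\{\Lambda e_t^2,2Gte_t\}-\min\{\Lambda,Gt^{3/2}/d\}\,e_t^2$$

is nonpositive if $\Lambda\le Gt^{3/2}/d$, and at most $Gd\sqrt t$ otherwise. If $t_0\le n$ is the last index of the second kind, these terms sum to at most $Gd\,t_0^{3/2}\le V$.

The second summand absorbs part of the noise:

$$t\langle\xi_t,u_{t-1}-u_t\rangle-\frac{\bar\sigma t^{3/2}}{2d}e_t^2\le tH_t(\xi_t),\qquad H_t(\xi)=\max_{\|e\|\le d}\Big\{\langle\xi,e\rangle-\frac{\bar\sigma\sqrt t}{2d}\|e\|^2\Big\}.$$

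Here $H_t(0)=0$. The gradient of $H_t$ has norm at most $d$ and is $d/(\bar\sigma\sqrt t)$-Lipschitz.

The remaining noise is $t\langle\xi_t,u_0-u_{t-1}\rangle+t\langle\xi_t,x-u_0\rangle$. Put $\Sigma_t=\sum_{i\le t}w_i\xi_i$ and $\nu(z)=(\|z\|^2+\bar\sigma^2/n)^{1/2}$. Then $\langle\Sigma_n,x-u_0\rangle\le d\,\nu(\Sigma_n)$. The gradient of $\nu$ has norm at most $1$ and is $(\sqrt n/\bar\sigma)$-Lipschitz.

Sum (6) and (7) over $t$, divide by $S_n\ge n^2/2$, and maximize over $x\in U$. We obtain

$$\Gamma\le\frac{4V}{n^2}+\frac{2\bar\sigma d}{\sqrt n}+\sum_{t=1}^nf_t(\xi_t),$$

where

$$f_t(\xi)=w_tH_t(\xi)+w_t\langle\xi,u_0-u_{t-1}\rangle+d\,[\nu(\Sigma_{t-1}+w_t\xi)-\nu(\Sigma_{t-1})].$$

The function $f_t$ is determined before step $t$. It satisfies the hypotheses of Lemma 7 with

$$b_t=3dw_t\le\frac{6d}n,\qquad b_t'=\frac d{\bar\sigma}\Big(\frac{w_t}{\sqrt t}+\sqrt n\,w_t^2\Big).$$

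We have $\sum_tb_t=3d$. Since $w_t/\sqrt t\le2n^{-3/2}$ and $\sum_tw_t^2\le2/n$, we also have $\sum_tb_t'\le4d/(\bar\sigma\sqrt n)$. Applying Lemma 7 conditionally for $t=n,\dots,1$ proves Lemma 1. ∎

## Appendix B: Proof of Theorem 3

The parameters satisfy $R/4\le R'\le R/2$ and $\min\{R,\ell\}/3\le J\le\ell$. The algorithm uses $2R'\le R$ epochs.

Successive full rounds add $1,2,3,\dots$ to $A_j$. Hence $A_{j-1}+\alpha_j\ge\alpha_j(\alpha_j+1)/2$, and

$$\alpha_j\le J,\qquad\alpha_j\theta_j\le2.\tag{8}$$

**A deterministic inequality.** In round $j$, let $\Gamma_{jv}$ and $\underline\phi_{jv}$ be the gap and the affine minorant of worker $v$. Put $\Gamma_j=\sum_v\lambda_v\Gamma_{jv}$ and $\underline\phi_j=\sum_v\lambda_v\underline\phi_{jv}$. The slope of $\underline\phi_j$ is

$$h_j=\sum_{v,t}\lambda_vw_{vt}\nabla\phi_j(p_{vt}).$$

Since $z_j\in U_j$, convexity gives $\phi_j(x_j)\le\underline\phi_j(z_j)+\Gamma_j$. The inequality $\underline\phi_j\le\phi_j$ holds on all of $X$, and in particular at $x^*$. Therefore

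$$\phi_j(x_j)\le\phi_j(x^*)+\langle\hat h_j,z_j-x^*\rangle+\Gamma_j+D\|\hat h_j-h_j\|.\tag{9}$$

Step 5 can be written as

$$A_jy_j=(1-\zeta_j)A_{j-1}y_{j-1}+\zeta_j(A_{j-1}+\alpha_j)\big[(1-\theta_j)y_{j-1}+\theta_jx_j\big].$$

Convexity of $F$ thus yields

$$A_jF(y_j)\le(1-\zeta_j)A_{j-1}F(y_{j-1})+\zeta_j\alpha_j\phi_j(x_j).$$

It also yields $\alpha_j\phi_j(x^*)\le A_{j-1}F(y_{j-1})+\alpha_jF^*$.

Define $\Phi_j=A_j(F(y_j)-F^*)+\frac\beta2\|z_j-x^*\|^2$. Combine the last two inequalities with (9), and apply (5) to the projection in step 4. The result is

$$\Phi_j\le\Phi_{j-1}-\frac\beta2\|z_j-z_{j-1}\|^2+\alpha_j\big(\Gamma_j+D\|\hat h_j-h_j\|\big).\tag{10}$$

We dropped the factor $\zeta_j\le1$ from the last term, which is nonnegative. The dependence of $\zeta_j$ on the audit therefore plays no role below.

Define

$$W_1=\frac1{J^2}\sum_j\alpha_j\Gamma_j,\qquad W_2=\frac DJ\sum_j\|\hat h_j-h_j\|.$$

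Suppose that $W_1+W_2\le\epsilon/16$. Summing (10) gives

$$\Phi_J+\frac\beta2\sum_j\|z_j-z_{j-1}\|^2\le\frac{\beta D^2}2+\frac{\epsilon J^2}{16}=\beta D^2.$$

A round that is not full has $\|z_j-z_{j-1}\|^2=4D^2/J$, so there are at most $J/2$ such rounds. At least $J/2$ rounds are full, and $A_J\ge J^2/8$. Hence $F(y_J)-F^*\le8\beta D^2/J^2=\epsilon$. It remains to bound $W_1$ and $W_2$.

**The proposals.** Let $M_1=M(R'Q_k)$ and $\kappa=R'Q_k/(12dM_1)$. Given the earlier rounds, $\alpha_j$ is fixed and the $\Gamma_{jv}$ are independent. By (8), the coefficient of $\Gamma_{jv}$ in $\kappa W_1$ is at most $Pq_v/(12dM_1)$. So Lemma 1 applies with $n=Pq_v$. Again by (8), and because $d=4D/\sqrt J$,

$$\frac{\alpha_j}J\Big[4\min\Big\{\frac{\theta_jLd^2}{n^2},\frac{Gd}{\sqrt n}\Big\}+\frac{4\sigma d}{\sqrt n}+\frac{3d\sigma^2}{M_1}\Big]\le128\,\omega(R'q_k)+\frac{16\sigma D}{\sqrt{R'q_k}}+3d\,s(R'Q_k).$$

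Conditioning round by round shows that $\log\mathbb Ee^{\kappa W_1}$ is at most $\kappa$ times the right side. Moreover, $\log(2/\delta)/\kappa\le2\ell/\kappa=24d\,s(R'Q_k)$. With probability at least $1-\delta/2$, therefore,

$$W_1\le128\,\omega(R'q_k)+\frac{16\sigma D}{\sqrt{R'q_k}}+\frac{108D\,s(R'Q_k)}{\sqrt J}.\tag{11}$$

**The audits.** Let $M_2=M(R'Q)$, and condition on everything before the audit of round $j$. Then $\hat h_j-h_j=\sum_iw_i'\xi_i$, where the $\xi_i$ are independent errors of clipped gradients. The weights sum to one and satisfy

$$0<w_i'\le\frac{q_v}{Q_k}\cdot\frac2{Pq_v}\cdot\frac{2Q_k}Q=\frac4{PQ}.$$

Bound the norm of this sum by $\nu(z)=(\|z\|^2+\sigma^2/(PQ))^{1/2}$, and add the terms one at a time. Lemma 7 applies to the $i$-th increment with $B=1$, $b=w_i'$ and $b'=w_i'^2\sqrt{PQ}/\sigma$. For $\kappa=PQ/(8M_2)$ it gives

$$\log\mathbb Ee^{\kappa\|\hat h_j-h_j\|}\le\kappa\Big[\frac{3\sigma}{\sqrt{PQ}}+\frac{\sigma^2}{M_2}\Big].$$

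Iterate over the rounds and apply Markov's inequality. With probability at least $1-\delta/2$,

$$W_2\le D\Big[3\sigma\sqrt{\frac J{R'Q}}+\frac{\sigma^2}{M_2}+\frac{16\ell M_2}{R'Q}\Big]\le20D\,s(R'Q),\tag{12}$$

where the last step uses $J\le\ell$.

Finally, $\omega(R'q_k)\le16\,\omega(Rq_k)$ and $s(R'n)\le4s(Rn)$. So (11) and (12) imply $W_1+W_2\le\epsilon/16$ when $C=2^{15}$. ∎

## Appendix C: Proof of Theorem 4

Put $E=\min_{0\le k\le N}E_k$. It suffices to prove separately that

$$\mathcal E^*\ge c\min\Big\{GD,\ \sigma D\sqrt{\ell/(RQ)}\Big\}\qquad\text{and}\qquad\mathcal E^*\ge cE.$$

**The statistical term.** This is the usual two-point argument. Let $X=[-D/2,D/2]$ and $F_\pm(x)=\pm bx$, with $b=\min\{G,\sigma\sqrt{\ell/(2RQ)}\}$. The oracle returns $\pm b/p$ with probability $p=b^2/(b^2+\sigma^2)$, and $0$ otherwise. Its variance is $\sigma^2$.

All answers vanish with probability $(1+b^2/\sigma^2)^{-RQ}\ge\sqrt\delta$. On that event the output has the same law under both signs. For one of the signs, the error is therefore at least $bD/2$ with probability at least $\sqrt\delta/2>\delta$.

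**Parameters for the second bound.** We build a function with $R+1$ stages. Slow workers cannot cross a stage within one epoch. Fast workers can, but with probability at least $\sqrt\delta$ they never see the last coordinate of any stage.

Let $K$ be the largest integer with $\omega(RK)\ge E/3$. Then $K\ge1$, because $\omega(R)\ge E$. Set

$$\eta=10^{-3},\quad b=\frac{\eta E\sqrt R}D,\quad\bar b=b\sqrt K,\quad m=1+\Big\lfloor\frac{\sigma^2}{6b^2}\Big\rfloor,\quad p=\frac{3b^2}{3b^2+\sigma^2}.$$

From $GD/\sqrt{RK}\ge E/3$ we get $\bar b\le G$.

Call worker $v$ *fast* if $q_v>K+m$, and *slow* otherwise. Let $k$ be the number of fast workers. If $k\ge1$, then $\omega(Rq_k)<E/3$ and $\sigma D/\sqrt{Rq_k}\le\sqrt6\,\eta E\le E/3$. Since $E_k\ge E$, the last term of $E_k$ is at least $E/3$. Thus $Q_k\le9\sigma^2D^2\ell/(R^2E^2)$, and

$$(1-p)^{RQ_k}\ge\exp(-3RQ_kb^2/\sigma^2)\ge e^{-27\eta^2\ell}\ge\sqrt\delta.\tag{13}$$

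This also holds for $k=0$, with $Q_0=0$.

**The function.** The coordinates are divided into blocks $\mathcal B_1,\dots,\mathcal B_I$, where $I=(R+1)(K+2)\le6RK$. Block $i$ has a threshold $m_i$, a slope $b_i$, and $2m_i-1$ coordinates. Each stage consists, in order, of

- $K$ *links*, with $m_i=1$ and $b_i=\bar b$;
- one *lock*, with $m_i=m$ and $b_i=b$;
- one *trap*, with $m_i=1$ and $b_i=b$.

Let $n_0$ be the total number of coordinates, and put $\mu=3\bar b^2/L$. Define

$$\psi_i(x)=-i\mu-\frac{b_i}{\sqrt{m_i}}\min_{S\subseteq\mathcal B_i,\,|S|=m_i}\ \sum_{j\in S}x_j,\qquad\psi=\max_i\psi_i,$$

$$f(x)=\min_y\Big\{\psi(y)+\frac L2\|y-x\|^2\Big\}.$$

Each $\psi_i$ is a maximum of affine functions whose slopes have norm $b_i\le\bar b$. We use the standard properties of the Moreau envelope $f$. It is convex with $L$-Lipschitz gradient. It satisfies $\psi-\bar b^2/(2L)\le f\le\psi$. If $y$ attains the minimum, then $\nabla f(x)=L(x-y)\in\partial\psi(y)$. In particular, $\|\nabla f\|\le\bar b\le G$ and $\|y-x\|\le\bar b/L$.

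The function has two further properties.

*(a) Let $i<i'$. If $x$ has fewer than $m_i$ nonzero entries in block $i$ and none in block $i'$, then $\nabla f(x)$ vanishes on block $i'$.*

Indeed, block $i$ contains $m_i$ zeros, so $\psi_i(x)\ge-i\mu$, whereas $\psi_{i'}(x)=-i'\mu$. Hence $\psi_i(y)-\psi_{i'}(y)\ge\mu-2\bar b^2/L>0$. No affine piece that involves block $i'$ is active at $y$.

*(b) If $x$ vanishes on the last block, then $f(x)-\min_{\|u\|\le D/2}f(u)\ge\eta E/10$.*

Indeed, using $LD^2/(RK)^2\ge E/3$,

$$f(x)\ge-I\mu-\frac{\bar b^2}{2L}\ge-\frac{19RK\bar b^2}L\ge-57\eta^2E.$$

Now put $h=\eta E/6$, and let $u$ have all its entries in block $i$ equal to $h/(b_i\sqrt{m_i})$. Then $f(u)\le\psi(u)\le-h$, and $\|u\|^2\le4(R+1)h^2/b^2\le D^2/4$. Since $1/6-57\eta\ge1/10$, property (b) follows.

**The oracle.** Starting from $\nabla f(x)$, perform three independent random operations.

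1. Draw one index uniformly from $\{1,\dots,2m-1\}$. In every lock, multiply the coordinate with that index by $2m-1$ and set the others to zero.
2. Draw $Z\sim\mathrm{Bernoulli}(p)$ and multiply every trap coordinate by $Z/p$.
3. With $\tau=\sigma/\sqrt{n_0}$, replace each coordinate $z$ by $\tau\lfloor z/\tau+\upsilon\rfloor$, using a fresh $\upsilon$ uniform on $[0,1)$.

Each operation is unbiased and preserves zeros. The vector $\nabla f(x)$ is a convex combination of slopes of affine pieces. Its restrictions to the locks and to the traps therefore each have norm at most $b$. The variance is at most

$$(2m-2)b^2+\frac{1-p}p\,b^2+\frac{n_0\tau^2}4\le\sigma^2.$$

The rounding in operation 3 hides small changes of the query. Since $\nabla f$ is Lipschitz and the multipliers are bounded, there is a finite $C_0$, depending on the instance, such that for a common random seed $a$,

$$\mathbb P\big(g(x,a)\ne g(x',a)\big)\le C_0\|x-x'\|_1.\tag{14}$$

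**Queries on known coordinates.** A coordinate is *known* to a worker, or to the master, if it was nonzero in an answer available to them. A block is *untouched* if none of its coordinates is known. Suppose first that all queries and the output are supported on known coordinates. By (a), an answer can reveal a coordinate of an untouched block only if every earlier block $i$ already has $m_i$ known coordinates.

Consider the event that $Z=0$ in all queries of the fast workers. By (13), it has probability at least $\sqrt\delta$. We claim that on this event, stages $r+1,\dots,R+1$ are untouched after $r$ epochs.

This is clear for $r=0$. Suppose it holds for some $r<R$. To touch a stage beyond $r+1$ in the next epoch, a worker must itself reveal the trap of stage $r+1$. A fast worker cannot do so, because its $Z$ is always zero. A slow worker needs $K$ queries for the links, then $m$ queries for the lock, and then one for the trap. This exceeds its budget, which proves the claim.

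The output therefore vanishes on the last stage. By (b), its error is at least $\eta E/10$.

**Arbitrary algorithms.** Let $T$ be a large integer, and let $X$ be the ball of radius $D/2$ in $\mathbb R^{n_0\times T}$. Draw $\pi(1),\dots,\pi(n_0)$ independently and uniformly from $\{1,\dots,T\}$. Put $x_\pi=(x_{j,\pi(j)})_{j\le n_0}$ and $F_\pi(x)=f(x_\pi)$. The oracle for $F_\pi$ places the $j$-th entry of $g(x_\pi,a)$ at position $(j,\pi(j))$, with zeros elsewhere. This is an instance of Section II-A.

Fix any algorithm. Couple its real run with an *ideal* run that uses the same $\pi$, the same seeds and the same internal randomness. In the ideal run, the coordinates of $x_\pi$ that are unknown to the querying worker are erased before $g$ is applied. The unknown coordinates of the output are erased in the same way. The preceding argument applies to the ideal run.

Consider one query of the ideal run, or its output, and fix all randomness except $\pi(j)$. The value of $\pi(j)$ affects nothing in the available history until coordinate $j$ is nonzero in some answer. By induction along that history, neither the event that $j$ is unknown nor the query $x$ on that event depends on $\pi(j)$. Hence

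$$\mathbb E\big[|x_{j,\pi(j)}|\,\mathbf 1\{j\text{ unknown}\}\big]\le\sup_{x\in X}\frac1T\sum_{t=1}^T|x_{j,t}|\le\frac D{\sqrt T}.$$

By (14) and a union bound, the two runs receive different answers with probability at most $RQC_0n_0D/\sqrt T$. Erasing coordinates of the output changes the objective by at most $Gn_0D/\sqrt T$ in expected absolute value. Both quantities tend to zero as $T\to\infty$, uniformly over algorithms.

Since $\sqrt\delta>\delta$, for large $T$ the real run has error at least $\eta E/20$ with probability greater than $\delta$. This probability is an average over $\pi$, so the same holds for some fixed $\pi$. Thus $\mathcal E^*\ge\eta E/20$. ∎
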